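# Cubic Convergence Rates for Analysis Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing and decomposition reduce analysis sparse recovery to a composite convex problem. The monotone fast iterative shrinkage-thresholding algorithm (MFISTA) solves that problem at the rate $O(1/k^2)$, without using the sparsity of the solution. We show that a bound $R$ on the $\ell_1$ norm of the frame coefficients of the solution yields the rate $O(LR^2/k^3)$ for every composite convex problem with an $L$-smooth part. The algorithm is deterministic, and the rate contains no logarithm and no dimension. It keeps the monotone step of MFISTA and replaces the momentum by a cutting-plane routine. With $N$ frame coefficients, the added storage and the added work per iteration are $O(N+k^3)$, and a capped version keeps both linear for all $k$. As a consequence, smoothing and decomposition both solve the general nonsmooth analysis model in $O(\varepsilon^{-2/3})$ iterations. We prove that this is optimal up to a constant, even for randomized algorithms applied to the analysis LASSO with a tight frame.

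## I. Introduction

Many signals of interest have few significant coefficients in a redundant frame. Analysis sparse recovery [2] uses this property to estimate $x\in\mathbb R^n$ from measurements $b=Ax+w$, where $A\in\mathbb R^{m\times n}$ and $w$ is noise. Given $D\in\mathbb R^{n\times p}$ for which $D^*x$ is nearly sparse, one solves the analysis LASSO (ALASSO)

$$\min_x\ \tfrac12\|Ax-b\|_2^2+\lambda\|D^*x\|_1. \tag{1}$$

This is an instance of the general model

$$\min_x\ \{H(x)=f(x)+g(D^*x)\}, \tag{2}$$

in which $f$ is smooth and $g$ is Lipschitz with a simple proximal operator. In imaging, $A$ and $D$ are usually available only as fast transforms. The basic computational question is how often they must be applied.

Tan, Eldar, Beck and Nehorai [1] compared two ways of applying MFISTA [4] to (2). For the smoothing-based method (SFISTA), which follows [5], [6], they obtained accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations. For the decomposition-based method they obtained $O(1/\varepsilon^{1.5})$. Penalty methods of the second kind were later shown to reach $O(1/\varepsilon)$ as well [7]. This rate is optimal when only the Euclidean norm of the solution is bounded [8]. None of these bounds uses the premise of the model, namely that $\|D^*x\|_1$ is small.

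Guzmán [9] asked whether such a mismatch of norms allows faster algorithms. For a function that is smooth in the Euclidean norm and is minimized over an $\ell_1$ ball, the classical bounds are $O(1/k^2)$ and $\Omega(1/k^3)$. Ouyang [10] recently attained $O(1/k^3)$ for quadratic functions. For bilinear games, Karmarkar, O'Carroll and Sidford [11] reduced the number of matrix-vector products to $\varepsilon^{-2/3}$ up to logarithms; lower bounds are given in [12], [13]. Their method needs only row norms to be bounded, but it works by learning a matrix, and they leave running time and memory open. The exponent $2/3$ also appears for $\ell_1$ regression when each step solves a reweighted least-squares problem [14]. Finally, the mean-width analysis of the Steiner point [15] offers a route to oracle bounds with logarithmic losses and expensive steps. We claim no priority for bounds of that kind.

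In this paper we obtain the exact rate for arbitrary convex $f$ and $g$, with inexpensive iterations. Suppose that $DD^*=I$ and that a solution $\hat x$ of (2) satisfies $\|D^*\hat x\|_1\le R$. With a budget of $k$ iterations, our cutting-plane version of MFISTA (CFISTA) achieves

$$H(x_k)-H(\hat x)\le C\left(\frac{L_{\nabla f}R^2}{k^3}+\frac{L_gR}{k^{3/2}}\right), \tag{3}$$

where $L_{\nabla f}$ and $L_g$ are the Lipschitz constants of $\nabla f$ and $g$. The result extends to operators that are not frames, such as the image gradient.

For ALASSO with $\lambda$ not too small, we deduce that $\Theta(p^{1/3}\delta^{-2/3})$ products are necessary and sufficient for relative error $\delta$. With fast transforms, the worst-case bound on the total running time falls from $p^{3/2}/\delta$ for SFISTA to $p^{4/3}/\delta$, up to logarithms.

Several ingredients have precedents. Separating a few large coordinates from a remainder of small Euclidean norm is also the starting point of [10]. Deleting cuts and counting the survivors by a determinant goes back to Atkinson and Vaidya [16]. Our update of the query point is a dual active-set step in the manner of [17], and acceleration is combined with cuts in [18]. The new element is a quadratic potential whose Huber-type regularizer pays for every stored cut.

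Section II presents the algorithm and Section III analyzes its convergence and cost. Section IV proves the matching lower bound. The proofs of the lemmas are in the Appendix.

Throughout, $D^*$ is the transpose of $D$, and $\|D\|_2$ is its spectral norm. We write $x[i]$ for the $i$th entry of $x$, and $x_{\mathcal T}$ for $x$ with the entries outside $\mathcal T$ set to zero. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. Costs are counted in exact real arithmetic.

## II. Cutting Planes for Analysis Sparse Recovery

### A. The Proximal Gradient Step

Consider the composite problem

$$\min_{x\in\mathbb R^n}\ \{\Phi(x)=F(x)+G(x)\}, \tag{4}$$

where $F$ is convex with an $L$-Lipschitz gradient and $G$ is closed, proper and convex. Let $T(y)=\mathrm{prox}_{G/L}(y-\nabla F(y)/L)$. By [3, Lemma 2.3], the point $z=T(y)$ satisfies

$$\Phi(x')\ge\Phi(z)+\frac L2\|y-z\|_2^2+L\langle y-z,\,x'-y\rangle\quad\text{for all }x'. \tag{5}$$

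Sparsity enters through a matrix $\Psi\in\mathbb R^{n\times N}$ with $\|\Psi\|_2\le1$ and $N\ge2$. Given a starting point $x_0$, we compete with every point of the form

$$\bar x=x_0+\Psi\alpha,\qquad\|\alpha\|_1\le R. \tag{6}$$

If $DD^*=I$, we may take $x_0=0$, $\Psi=D$ and $\alpha=D^*\bar x$.

### B. The Smoothing and Decomposition Transformations

In (2), let $f$ and $g$ be convex, let $\hat x$ be a minimizer, and put $\hat H=H(\hat x)$. Let $g_\mu(z)=\min_v\{g(v)+\|v-z\|_2^2/(2\mu)\}$ be the Moreau envelope of $g$. The two transformations of [1] replace $H$ by

$$H_\mu(x)=f(x)+g_\mu(D^*x),\qquad G_\rho(x,z)=f(x)+g(z)+\frac\rho2\|z-D^*x\|_2^2 .$$

Since $g(v)\ge g(z)-L_g\|v-z\|_2$, we have

$$H(x)-\frac{\mu L_g^2}{2}\le H_\mu(x)=\min_zG_{1/\mu}(x,z)\le H(x). \tag{7}$$

Both transformed problems have the form (4). Their smoothness constants are at most $L_{\nabla f}+\|D\|_2^2/\mu$ and $L_{\nabla f}+\rho(1+\|D\|_2^2)$, respectively.

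### C. The Cutting-Plane Routine

The routine plays the following game in $\mathbb R^N$. In round $t$ it announces a point $u_t$ and receives an arbitrary vector $c_t$ with $\|c_t\|_2\le1$. This vector represents the cut $\langle c_t,\xi-u_t\rangle+6\le0$. The goal is to certify that no $\xi$ with $\|\xi\|_1\le r$ satisfies all the cuts. Gradient descent needs order $r^2$ rounds for this, whereas our routine needs order $r$.

The routine keeps a point $u$, an integer level $\ell_i\ge0$ for each coordinate, and a set $\mathcal J$ of stored rounds. Round $j$ produces a vector $a_j$ and a number $d_j>0$. Let $B$ be the matrix with columns $a_j/(2d_j)$, $j\in\mathcal J$, and write

$$W=\mathrm{diag}(4^{\ell_i}),\quad E=\sum_i\ell_i,\quad P=W^{-1}+BB^*,\quad\varphi_j(\xi)=1+\frac{\langle a_j,\xi-u_j\rangle}{2d_j}.$$

These symbols always refer to the current state.

---

**Algorithm 1: Cutting-plane routine CP($r$)**

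**Input:** A radius $r\ge1$.

**Step 0.** Take $u=0$, $\mathcal J=\emptyset$, and $\ell_i=0$ for all $i$.

**Step $t$.** ($t\ge1$) Announce $u_t=u$ and receive $c_t$.

(a) *Split.* Let $\mathcal T=\{i:|c_t[i]|>1/r\text{ or }\ell_i>0\}$. If $\langle(c_t)_{\mathcal T^c},u_t\rangle\ge3$, this is a *tail round* and $a_t=(c_t)_{\mathcal T^c}$. Otherwise it is a *head round* and $a_t=(c_t)_{\mathcal T}$. If $a_t=0$, stop and return $\nu_t=1$ and $\nu_j=0$ for $j<t$.

(b) *Move.* Set $\tau=d=0$ and repeat the following pass.

- Compute $v=P^{-1}a_t$ and $q=\langle a_t,v\rangle$.
- Find the largest $h\ge0$ such that $(\tau+h)(d+hq)\le\frac14$ and $\varphi_j(u-hv)\ge0$ for all $j\in\mathcal J$.
- Replace $(u,\tau,d)$ by $(u-hv,\ \tau+h,\ d+hq)$.
- If $\tau d=\frac14$, go to (c). Otherwise delete from $\mathcal J$ one index $j$ with $\varphi_j(u)=0$.

(c) *Record.* Set $\tau_t=\tau$ and $d_t=d$. If $d>1$, add $t$ to $\mathcal J$. Otherwise call round $t$ *absorbed*.

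(d) *Promote.* Increase by one every $\ell_i$ for which $|u[i]|>\frac52\,2^{\ell_i}$.

(e) *Test.* If $t+E>18r$, stop. Return $\nu_j=\pi_j$ for head rounds and $\nu_j=0$ for tail rounds, where

$$\pi_j=\begin{cases}\tau_j&\text{if round }j\text{ was absorbed},\\ \varphi_j(u)/(2d_j)&\text{if }j\in\mathcal J,\\ 0&\text{if }j\text{ was deleted}.\end{cases}$$

---

The loop in (b) is finite, because every pass but the last deletes an index. The vector $a_t$ of an absorbed round need not be kept.

### D. The Cutting-Plane-Based Method

CFISTA works in stages, each of which halves an upper bound $\Delta$ on the error. A cap $\bar r\in[1,\infty]$ limits the radius given to the routine. With $\kappa=72LR^2/\Delta$, the parameters of a stage are

$$\begin{aligned}
&r=\kappa^{1/3},&&\theta=1/r,&&M=1&&\text{if }\kappa\le\bar r^3,\\
&r=\bar r,&&\theta=\sqrt{\frac{r}{\kappa\ln(2N)}},&&M=\left\lceil\frac2{r\theta}\right\rceil&&\text{if }\kappa>\bar r^3.
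\end{aligned} \tag{8}$$

In both cases we put $\sigma=R/\sqrt{\kappa\theta}$ and $\eta=r\sigma/R$.

In the second case the routine is run several times, and its center is moved by the exponentiated gradient update [19]. For this purpose let $\Lambda(\omega)=\ln\sum_{i=1}^N(e^{\omega[i]}+e^{-\omega[i]})$.

---

**Algorithm 2: Cutting-plane-based MFISTA (CFISTA)**

**Input:** $L$, $x_0$, $\Psi$, $R$, an accuracy $\varepsilon$ and a cap $\bar r$.

**Step 0.** Take $x=T(x_0)$ and $\Delta=LR^2/2$.

**Stage.** While $\Delta>\varepsilon$, choose the parameters by (8), set $\omega=0$, and perform successive runs of CP($r$) as follows.

1. At the start of a run, set $\beta=R\nabla\Lambda(\omega)$.
2. While the routine waits at a point $u$, compute
$$y=(1-\theta)x+\theta\big(x_0+\Psi(\beta+\sigma u)\big),\qquad z=T(y).$$
If $z=y$, return $z$. If $\Phi(z)\le\Phi(x)-\theta\Delta/4$, count a *descent step*. Otherwise pass $c=\Psi^*(y-z)/\|y-z\|_2$ to the routine. In either case, replace $x$ by whichever of $x$ and $z$ has the smaller value of $\Phi$.
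3. When the run stops, form $\bar c=\sum_j\nu_jc_j$. If $\bar c\ne0$, replace $\omega$ by $\omega-\eta\bar c/\|\bar c\|_\infty$.

End the stage after $M$ runs or $\lceil2/\theta\rceil$ descent steps, whichever comes first, and halve $\Delta$.

**Output:** $x$.

---

## III. Convergence Analysis

### A. Convergence of the Cutting-Plane Routine

The analysis uses a quadratic potential that the algorithm never has to form. Start with $\psi(\xi)=\frac12\|\xi\|_2^2$. When coordinate $i$ is promoted from level $\ell$ while $u[i]=\zeta$, subtract

$$\tfrac38\,4^{-\ell}(\xi[i]-\zeta)^2 \tag{9}$$

from $\psi$. The Hessian of $\psi$ is then always $W^{-1}$. One may picture $\psi$ as a sum of Huber functions with dyadic thresholds, each of which is replaced by its tangent once its threshold is crossed. Define

$$Q(\xi)=\psi(\xi)+\frac12\sum_{j\in\mathcal J}\varphi_j(\xi)^2+\sum_{j\text{ absorbed}}\tau_j\big(\langle a_j,\xi-u_j\rangle+2\big). \tag{10}$$

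The first three lemmas describe the state after step (d) of any round $t$.

**Lemma III.1 (Potential growth).** *We have $\nabla Q(u)=0$, $Q(u)\ge t/4$, and $\varphi_j(u)\ge0$ for all $j\in\mathcal J$.*

**Lemma III.2 (Huber property).** *We have $\|\nabla\psi(u)\|_\infty\le\frac92$ and $\langle\nabla\psi(u),u\rangle-\psi(u)\ge\frac94E$.*

**Lemma III.3 (Number of stored cuts).** *We have $|\mathcal J|\le4E$.*

**Lemma III.4 (Cost).** *A run of CP($r$) can be carried out with $O(r(N+r^3))$ operations and $O(N+r^3)$ storage.*

**Theorem III.1.** *Let $c_1,c_2,\dots$ have Euclidean norm at most one, and let them be chosen adaptively in any way. Then CP($r$) stops within $19r$ rounds and returns weights $\nu_j\ge0$ such that*

$$\sum_j\nu_j\big(\langle c_j,\xi-u_j\rangle+6\big)>0\quad\text{whenever }\|\xi\|_1\le r. \tag{11}$$

**Proof:** By step (e), there are at most $18r+1\le19r$ rounds. Fix $\xi$ with $\|\xi\|_1\le r$. In every round $|\langle(c_j)_{\mathcal T^c},\xi\rangle|\le1$. The rule in step (a) therefore gives

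$$\langle a_j,\xi-u_j\rangle+2\le\begin{cases}0&\text{in a tail round},\\ \langle c_j,\xi-u_j\rangle+6&\text{in a head round}.\end{cases} \tag{12}$$

If the routine stops because $a_t=0$, then $t$ is a head round and (11) follows from (12).

Suppose that it stops in step (e). By Lemma III.1, $\pi_j\ge0$ and $\sum_j\pi_ja_j=-\nabla\psi(u)$. For $j\in\mathcal J$,

$$\pi_j\big(\langle a_j,u-u_j\rangle+2\big)\ge\varphi_j(u)\big(\varphi_j(u)-1\big)\ge\tfrac12\varphi_j(u)^2-\tfrac12 .$$

Comparing with (10), and then using Lemmas III.1–III.3, we get

$$\begin{aligned}
\sum_j\pi_j\big(\langle a_j,\xi-u_j\rangle+2\big)
&=\sum_j\pi_j\big(\langle a_j,u-u_j\rangle+2\big)+\langle\nabla\psi(u),u-\xi\rangle\\
&\ge Q(u)-\frac{|\mathcal J|}2+\big(\langle\nabla\psi(u),u\rangle-\psi(u)\big)-\langle\nabla\psi(u),\xi\rangle\\
&\ge\frac t4-2E+\frac94E-\frac92r\\
&=\frac{t+E-18r}4>0 .
\end{aligned}$$

Together with (12), this proves (11). $\square$

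### B. Convergence of CFISTA

We can now state the main result.

**Theorem III.2.** *The output of CFISTA satisfies $\Phi(x)\le\Phi(\bar x)+\varepsilon$ for every $\bar x$ of the form (6). The number of evaluations of $T$, $\Phi$, $\Psi$ and $\Psi^*$ is at most*

$$K=C\left[1+\left(\frac{LR^2}{\varepsilon}\right)^{1/3}+\left(\frac{LR^2\ln(2N)}{\bar r\,\varepsilon}\right)^{1/2}\right], \tag{13}$$

*where the last term is absent if $\bar r=\infty$. With $r_*=\min\{\bar r,K\}$, the algorithm uses $O(K(n+N+r_*^3))$ further operations and $O(n+N+r_*^3)$ storage.*

**Proof:** Fix $\bar x=x_0+\Psi\alpha$ as in (6), with $\Phi(\bar x)$ finite. If $z=y$ ever occurs, then $z$ is optimal by (5), so we assume that it does not. Applying (5) at $y=x_0$ gives

$$\Phi(T(x_0))-\Phi(\bar x)\le\frac L2\|x_0-\bar x\|_2^2\le\frac{LR^2}2 .$$

Since $\Delta\le LR^2/2$, we always have $\kappa\ge144$. In both cases of (8) it follows that $r\ge1$ and $r\theta\le1$, so $\theta\le1$.

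We show that a stage which begins with $\Phi(x)-\Phi(\bar x)\le\Delta$ ends with $\Phi(x)-\Phi(\bar x)\le\Delta/2$. This is clear if it contains $\lceil2/\theta\rceil$ descent steps. Suppose instead that it completes $M$ runs and that the error still exceeds $\Delta/2$. By monotonicity, the error exceeds $\Delta/2$ throughout the stage.

Consider an iteration that passes a vector $c$ to the routine, and put $x'=(1-\theta)x+\theta\bar x$. By convexity, $\Phi(x')\le\Phi(x)-\theta\Delta/2$. Since the iteration is not a descent step, $\Phi(z)>\Phi(x)-\theta\Delta/4$. Hence (5) yields

$$L\langle y-z,\,y-x'\rangle\ge\frac L2\|y-z\|_2^2+\frac{\theta\Delta}4\ge\|y-z\|_2\sqrt{\frac{L\theta\Delta}2}.$$

Because $y-x'=\theta\Psi(\beta+\sigma u-\alpha)$, this says that

$$\langle c,\beta+\sigma u-\alpha\rangle\ge\sqrt{\frac{\Delta}{2L\theta}}=6\sigma .$$

Thus $\bar\xi=(\alpha-\beta)/\sigma$ satisfies $\langle c_j,\bar\xi-u_j\rangle+6\le0$ in every round of the run. Multiply these inequalities by $\nu_j$ and subtract their sum from (11). We obtain $\langle\bar c,\xi-\bar\xi\rangle>0$ whenever $\|\xi\|_1\le r$. Therefore $\bar c\ne0$ and

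$$\langle\bar c,\beta-\alpha\rangle>r\sigma\|\bar c\|_\infty=\eta R\|\bar c\|_\infty. \tag{14}$$

In the first case of (8) we have $\beta=0$ and $\eta=1$, so (14) contradicts $\|\alpha\|_1\le R$.

In the second case, consider $\Lambda(\omega)-\langle\omega,\alpha\rangle/R$. This quantity starts at $\ln(2N)$, and it is nonnegative because $\Lambda(\omega)\ge\|\omega\|_\infty$. The second derivative of $\Lambda$ in a direction $v$ is the variance of a variable bounded by $\|v\|_\infty$, so it is at most $\|v\|_\infty^2$. By (14), each run therefore changes the quantity by less than $-\eta^2+\eta^2/2=-\eta^2/2$. But $M\ge2/(r\theta)=2\ln(2N)/\eta^2$, so the quantity becomes negative. This contradiction proves that the stage halves the error bound.

It remains to count. In both cases $rM\le3/\theta$, so a stage has at most $19rM+\lceil2/\theta\rceil\le60/\theta$ iterations. The value of $\kappa$ doubles from one stage to the next and stays below $72LR^2/\varepsilon$. Summing the two geometric series given by (8) proves (13).

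By Lemma III.4, a stage costs $O((n+N+r^3)/\theta)$ further operations, and $r=O(r_*)$. To form $\bar c$ without storing the vectors $c_j$, save $x$ at the start of a run and repeat the run once the weights are known. The algorithm is deterministic, so this reproduces the same vectors and at most doubles the counts. $\square$

**Remarks:**

1. With $\bar r=\infty$ the rate is $O(LR^2/k^3)$. Taking $x_0=0$, $\Psi=I$ and $G$ the indicator of the $\ell_1$ ball gives the exact answer to the $\ell_1/\ell_2$ case of the question in [9], for all smooth convex functions.

2. No choice of momentum coefficients can give this rate. Methods that stay in the span of their gradients have worst-case error $\Omega(L\|x_0-\hat x\|_2^2/k^2)$ for $k\le(n-1)/2$ [20, Theorem 2.1.7]. The hard instance can be rotated so that $\hat x-x_0$ has a single nonzero entry.

3. Theorem III.1 also applies to an $L_H$-Lipschitz convex function for which only subgradients are available. Take $\sigma=\varepsilon/(6L_H)$ and $r=\max\{1,R/\sigma\}$. Query at $x_0+\sigma\Psi u_t$, and let $c_t$ be $\Psi^*/L_H$ times the subgradient. If every query had error above $\varepsilon$, then $\xi=\alpha/\sigma$ would violate (11). So $O(1+L_HR/\varepsilon)$ subgradients suffice, in place of the usual $O(1/\varepsilon^2)$.

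### C. Convergence of Smoothing and Decomposition

**Theorem III.3.** *Suppose that a solution $\hat x$ of (2) has the form (6). Apply CFISTA with accuracy $\varepsilon/2$ to $H_\mu$, where $\mu=\varepsilon/L_g^2$. Then the output satisfies $H(x)\le\hat H+\varepsilon$. For $\bar r=\infty$, the number of iterations is*

$$O\left(1+\left(\frac{L_{\nabla f}R^2}{\varepsilon}\right)^{1/3}+\left(\frac{L_g\|D\|_2R}{\varepsilon}\right)^{2/3}\right). \tag{15}$$

*For $\bar r=N^{1/3}$, the storage and the amortized further work per iteration are $O(n+N)$, and the bound (15) increases by*

$$O\left(\frac{\sqrt{\ln(2N)}}{N^{1/6}}\left(\sqrt{\frac{L_{\nabla f}R^2}{\varepsilon}}+\frac{L_g\|D\|_2R}{\varepsilon}\right)\right). \tag{16}$$

*If $g$ and $D$ are rescaled so that $\|D\|_2=1$, the same statements hold for the decomposition $G_\rho$ with $\rho=L_g^2/\varepsilon$, with $n+p$ in place of $n$.*

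**Proof:** By (7) and Theorem III.2,

$$H(x)\le H_\mu(x)+\varepsilon/2\le H_\mu(\hat x)+\varepsilon\le\hat H+\varepsilon.$$

Substituting $L=L_{\nabla f}+L_g^2\|D\|_2^2/\varepsilon$ in (13) gives (15) and (16).

For the decomposition, start at $(x_0,D^*x_0)$. Replace $\Psi$ by the map $\alpha\mapsto(\Psi\alpha,D^*\Psi\alpha)/\sqrt2$, and $R$ by $\sqrt2R$. The point $(\hat x,D^*\hat x)$ then has the form (6), and its objective value is $\hat H$. By (7), the output satisfies $H(x)\le G_\rho(x,z)+\varepsilon/2\le\hat H+\varepsilon$. The counts follow from $L=L_{\nabla f}+2\rho$. $\square$

**Remarks:**

1. With $R_2=\|x_0-\hat x\|_2$, the corresponding bound for SFISTA is $O(R_2\sqrt{L_{\nabla f}/\varepsilon}+L_g\|D\|_2R_2/\varepsilon)$. It is printed in [1] with $\sqrt{L_g}$, but (7) leads to $L_g$, and we compare with that form. The new error bound is the smaller one once $k$ exceeds a constant multiple of $(R/R_2)^2$. For frame coefficients that decay like $1/j$, this ratio is $O(\ln^2N)$.

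2. The theorem covers the total variation reconstruction used for MRI in [1], as well as its isotropic version. For a mean-zero square image whose side is a power of two, the $j$th largest Haar coefficient is at most $C\|x\|_{TV}/j$ [21]. If the zero frequency is sampled, the mean of $\hat x$ is known and can be placed in $x_0$. We may then take $\Psi$ to be the Haar basis and $R=C\|\hat x\|_{TV}\ln n$.

## IV. Performance Bounds

We now show that no algorithm improves on the second term of (3), even for ALASSO. The algorithm may be randomized, knows $A$, $b$ and $\lambda$, and has unlimited time and storage. It sees $D$ only through products with $D$ and $D^*$.

We use Kashin's theorem [22]. There is an absolute constant $\chi\ge1$ such that, whenever $l'\ge2l$, some $V\in\mathbb R^{l'\times l}$ with $V^*V=I$ satisfies

$$\|Vv\|_1\ge\sqrt{l'}\,\|v\|_2/\chi\quad\text{for all }v\in\mathbb R^l. \tag{17}$$

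The left side is the support function of $V^*[-1,1]^{l'}$. Hence every $v$ can be written as $V^*y$ with $\|y\|_\infty\le\chi\|v\|_2/\sqrt{l'}$.

We also need the following lemma, whose conditioning argument is of the kind used in [23], [24].

**Lemma IV.1.** *Let $U$ be a uniformly distributed $l\times l$ orthogonal matrix. The results of at most $l-1$ adaptive products with $U$ or $U^*$ are jointly independent of $\det U$.*

**Theorem IV.1.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le k\le p/8-3$. For every algorithm that uses at most $k$ products, there is an instance of (1) with $DD^*=I$, $AA^*=I$ and $0<\hat H\le\lambda^2p$ on which, with probability at least $4/5$, the output satisfies*

$$H(x)-\hat H\ \ge\ c_0\frac{\sqrt p}{k^{3/2}}\,\hat H\ \ge\ c_0\frac{\lambda\sqrt p\,\|D^*\hat x\|_1}{k^{3/2}}. \tag{18}$$

*This remains true if the algorithm is given $\hat H$.*

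**Proof:** Let $l$ be the odd member of $\{k+2,k+3\}$, so that $8l\le p$. Choose $V_1\in\mathbb R^{2l\times l}$ and $V_2\in\mathbb R^{(p-4l)\times l}$ as in (17). For an orthogonal $l\times l$ matrix $U$, put

$$S=\tfrac12(I-U)V_1^*,\qquad S'=I-V_1S.$$

Expanding the products shows that $S^*S+S'^*S'=I$. For $x=(s,y)\in\mathbb R\times\mathbb R^{2l}$, define

$$D^*x=\left(\frac1{\sqrt2}\Big(\frac{s\mathbf 1}{\sqrt{2l}}+S'y\Big),\ \frac1{\sqrt2}\Big(\frac{s\mathbf 1}{\sqrt{2l}}-S'y\Big),\ V_2Sy\right),$$

where $\mathbf 1$ is the all-ones vector. Then $DD^*=I$, and a product with $D$ or $D^*$ requires one product with $U^*$ or $U$. Moreover,

$$\|D^*x\|_1=\sqrt2\sum_{i=1}^{2l}\max\left\{\frac{|s|}{\sqrt{2l}},\,|(S'y)[i]|\right\}+\|V_2Sy\|_1\ge2\sqrt l\,|s|+\frac{\sqrt{p/2}}{\chi}\|Sy\|_2. \tag{19}$$

Write $v=V_1^*y$ and set

$$Ax=(s,v[1]),\qquad\lambda=10\chi\sqrt{2l/p},\qquad s_0=10\chi\sqrt l,\qquad b=(s_0+2\lambda\sqrt l,\ 1).$$

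These data do not depend on $U$, and $AA^*=I$. The function $\frac12(s-b[1])^2+2\lambda\sqrt l\,|s|$ is minimized at $s_0$, with value $H_0=2\lambda^2l+20\chi\lambda l$. By (19),

$$H(x)\ge H_0+\tfrac12(v[1]-1)^2+10\sqrt l\,\|Sy\|_2. \tag{20}$$

Let $U_+$ be uniform among the orthogonal matrices of determinant one. Since $l$ is odd, $U_+$ fixes a unit vector $h$. This vector is almost surely unique up to sign, and its direction is uniformly distributed. A coordinate of a uniform unit vector has density at most $\sqrt{l/(2\pi)}$. The event $\mathcal E=\{|h[1]|\ge1/(10\sqrt l)\}$ therefore has probability at least $9/10$.

Let $e_1$ be the first coordinate vector. The matrix $U_-=U_+(I-2e_1e_1^*)$ is uniform among the orthogonal matrices of determinant $-1$. We compare the two instances on $\mathcal E$.

For $U=U_+$, take $v=h/h[1]$, and choose $y$ with $V_1^*y=v$ and $\|y\|_\infty\le10\chi/\sqrt2=s_0/\sqrt{2l}$. Then $Sy=0$ and $S'y=y$, so $H(s_0,y)=H_0$. By (20), $\hat H=H_0$.

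For $U=U_-$, every $v$ satisfies $\langle h,(I-U_-)v\rangle=2h[1]v[1]$. Hence $10\sqrt l\,\|Sy\|_2\ge|v[1]|$. By (20), $H(x)\ge H_0+\frac12$ for every $x$.

Now run the algorithm, giving it $H_0$ as the optimal value, and evaluate $H$ at its output. This takes at most $k+1\le l-1$ products. By Lemma IV.1, the resulting value has the same distribution under $U_+$ and $U_-$. Under $U_+$ it is therefore at least $H_0+\frac12$ with probability at least $9/10$.

Intersecting with $\mathcal E$ and averaging, we find a fixed $U_+$ for which $\hat H=H_0$ and the error is at least $\frac12$ with probability at least $4/5$. Finally, $\lambda\le5\chi$ gives

$$H_0\le30\chi\lambda l=300\sqrt2\,\chi^2\,\frac{l^{3/2}}{\sqrt p},\qquad\frac{H_0}{\lambda^2}\le3\sqrt{lp/2}\le p.$$

Since $l\le4k$ and $\hat H\ge\lambda\|D^*\hat x\|_1$, inequality (18) follows. $\square$

The upper and lower bounds together determine the complexity of ALASSO.

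**Theorem IV.2.** *Consider the instances of (1) with $DD^*=I$ and $\|A\|_2^2\hat H\le\lambda^2p$, given together with a positive estimate $\bar H\in[\hat H,2\hat H]$. Let $p\ge C$ and $1/p\le\delta\le1$. The worst-case number of products with $A$, $A^*$, $D$ and $D^*$ needed to find $x$ with $H(x)\le(1+\delta)\hat H$ is*

$$\Theta\big(p^{1/3}\delta^{-2/3}\big).$$

*This holds both for deterministic algorithms and for randomized algorithms with success probability $2/3$. Such a point can also be found with $O(p^{1/3}\sqrt{\ln p}/\delta)$ products, $O(m+p)$ further operations per product, and $O(m+p)$ storage.*

**Proof:** Apply Theorem III.3 with $x_0=0$, $\Psi=D$, $R=\bar H/\lambda$ and $\varepsilon=\delta\bar H/2$. Here $L_{\nabla f}=\|A\|_2^2$ and $L_g=\lambda\sqrt p$. Thus $L_{\nabla f}R^2/\varepsilon\le4p/\delta$ and $L_gR/\varepsilon=2\sqrt p/\delta$, and (15) and (16) give the two upper bounds.

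Conversely, let $k$ be a sufficiently small constant multiple of $p^{1/3}\delta^{-2/3}$. Then $k\le p/8-3$ and $c_0\sqrt p\,k^{-3/2}>\delta$, so Theorem IV.1 applies. $\square$

**Remarks:**

1. On the same class, the worst-case guarantee for SFISTA is $O(\sqrt p/\delta)$ iterations. Theorem IV.2 improves it by a factor of order $p^{1/6}/\sqrt{\ln p}$, with the same order of work and storage per iteration.

2. Theorem IV.1 also shows that the rate $LR^2/k^3$ is optimal for randomized algorithms. A faster method for (4) would contradict (18) through smoothing.

## V. Conclusion

We have shown that the sparsity which makes analysis recovery possible also makes it faster. An $\ell_1$ bound on the frame coefficients of the solution improves the rate for composite convex problems from $1/k^2$ to $1/k^3$. Smoothing and decomposition then both need $O(\varepsilon^{-2/3})$ iterations, and this order cannot be improved for ALASSO.

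The results are worst-case statements in exact arithmetic. The constants are large, and we have not tested the method numerically. With linear work per iteration, the full cubic rate is obtained for $k=O(N^{1/3})$. Beyond that range, the gain over the bound $LR^2/k^2$ is a factor of order $N^{1/3}/\ln N$. We do not know whether the $k^3$ overhead can be reduced.

## Appendix

Fix a round, and regard $\tau$ as increasing continuously from $0$ to $\tau_t$ during step (b). Let $q(\tau)$ be the value of $\langle a_t,P^{-1}a_t\rangle$ in use at time $\tau$. During this step $W$ is fixed, and $P$ changes only by deletions. Hence $q(\tau)$ is positive and nondecreasing. At the end of the step,

$$d_t=\int_0^{\tau_t}q(\tau)\,d\tau=\langle a_t,u_t-u\rangle,\qquad\tau_td_t=\tfrac14. \tag{21}$$

**Proof of Lemma III.1:** The claims hold for $t=0$, and we argue by induction. The Hessian of $Q$ is $P$, so moving $u$ by $-hP^{-1}a_t$ changes $\nabla Q(u)$ by $-ha_t$. Deleting an index with $\varphi_j(u)=0$ changes neither $Q(u)$ nor $\nabla Q(u)$. Thus $\nabla Q(u)=-\tau a_t$ throughout step (b). The choice of $h$ keeps the stored $\varphi_j(u)$ nonnegative.

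During step (b), the value $Q(u)$ increases by

$$\int_0^{\tau_t}\tau\,q(\tau)\,d\tau\ge\frac{\tau_t}2\int_0^{\tau_t}q(\tau)\,d\tau=\frac18,$$

where the inequality holds because $q$ is nondecreasing.

Step (c) adds one term to $Q$. If $t$ is stored, then $\varphi_t(u)=\frac12$ by (21). The new term has value $\frac18$ and gradient $a_t/(4d_t)=\tau_ta_t$. If round $t$ is absorbed, then $d_t\le1$. The new term has value $\tau_t(2-d_t)\ge\tau_td_t=\frac14$ and gradient $\tau_ta_t$.

In both cases the gradient of $Q$ at $u$ returns to zero, and the total increase is at least $\frac14$. Step (d) subtracts terms of the form (9), whose values and gradients vanish at $u$. $\square$

**Proof of Lemma III.2:** In each pass of step (b),

$$4^{-\ell_i}v[i]^2\le\langle v,W^{-1}v\rangle\le\langle v,Pv\rangle=q.$$

By the Cauchy–Schwarz inequality and (21), coordinate $i$ moves during the round by at most

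$$2^{\ell_i}\int_0^{\tau_t}\sqrt{q(\tau)}\,d\tau\le2^{\ell_i}\sqrt{\tau_td_t}=\tfrac12\,2^{\ell_i}.$$

By induction, $|u[i]|\le\frac52\,2^{\ell_i}$ after every step (d). Also, a promotion from level $\ell$ takes place at a value $\zeta_\ell$ with $\frac52\,2^\ell<|\zeta_\ell|\le3\cdot2^\ell$.

By (9), the part of $\psi$ that depends on coordinate $i$ is

$$\psi_i(s)=\frac{s^2}{2\cdot4^{\ell_i}}+\sum_{\ell<\ell_i}\frac34\,4^{-\ell}\left(\zeta_\ell s-\frac{\zeta_\ell^2}2\right).$$

At $s=u[i]$ we therefore have

$$|\psi_i'(s)|\le\frac52\,2^{-\ell_i}+\frac94\sum_{\ell<\ell_i}2^{-\ell}\le\frac92$$

and

$$s\psi_i'(s)-\psi_i(s)\ge\sum_{\ell<\ell_i}\frac38\,4^{-\ell}\zeta_\ell^2\ge\frac{75}{32}\,\ell_i\ge\frac94\,\ell_i .$$

Summing the last inequality over $i$ completes the proof. $\square$

**Proof of Lemma III.3:** For $j\in\mathcal J$, let $B_j=a_j/(2d_j)$, and let $P_j$ be the matrix $P$ at the end of step (b) of round $j$. Since $q$ is nondecreasing, (21) gives $\langle a_j,P_j^{-1}a_j\rangle\ge d_j/\tau_j=4d_j^2$. That is, $\langle B_j,P_j^{-1}B_j\rangle\ge1$.

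Using the current $W$ and $\mathcal J$, define

$$P_j'=W^{-1}+\sum_{i\in\mathcal J,\ i<j}B_iB_i^*.$$

Levels never decrease and deleted indices never return, so $P_j'\preceq P_j$. Hence

$$\det(P_j'+B_jB_j^*)=\big(1+\langle B_j,(P_j')^{-1}B_j\rangle\big)\det P_j'\ge2\det P_j'.$$

Applying this to the elements of $\mathcal J$ in increasing order yields $\det P\ge2^{|\mathcal J|}\det W^{-1}=2^{|\mathcal J|-2E}$.

On the other hand, $W^{-1}\preceq I$, and $\|B_j\|_2\le\frac12$ because $d_j>1$. Thus

$$\det P\le\det(I+BB^*)\le e^{\mathrm{tr}(BB^*)}\le e^{|\mathcal J|/4}\le2^{|\mathcal J|/2}.$$

Comparing the two bounds gives $|\mathcal J|\le4E$. $\square$

**Proof of Lemma III.4:** There are at most $19r$ rounds, and $E\le18r$ at the start of each. In a tail round, $a_t$ is supported on coordinates of level zero, so $q\le\langle a_t,Wa_t\rangle\le1$. By (21), $d_t\le\frac12$, and the round is absorbed.

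Every stored vector therefore comes from a head round and has at most $r^2+18r$ nonzero entries. Consequently $B$ has $O(r)$ columns and $O(r^3)$ nonzero entries. We keep $B$ in sparse form, together with $B^*WB$, the numbers $\langle a_j,u_j\rangle$, $\tau_j$ and $d_j$, the levels, and $u$. This takes $O(N+r^3)$ storage.

By the identity

$$P^{-1}=W-WB(I+B^*WB)^{-1}B^*W,$$

a pass of step (b) costs $O(N+r^3)$ operations. Each pass ends step (b) or deletes an index, so a run has at most $38r$ passes.

Adding or deleting a column of $B$ changes one row and one column of $B^*WB$, at a cost of $O(N+r^3)$. A promotion changes $B^*WB$ by a matrix of rank one, which is found by scanning $B$ in $O(r^3)$ operations. At most $18r$ promotions occur before the last round, and those in the last round require no update. All remaining work is $O(N+r^3)$ per round. $\square$
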